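# SHARP ITERATION EXPONENTS OF A BREGMAN LINESEARCH METHOD FOR ONE AND TWO HÖLDER VARIATIONAL INEQUALITIES IN $L^p$, $p>2$

Claude

*Autonomous unpublished manuscript*

We determine the worst-case iteration exponents of the Bregman linesearch algorithm of Ceng, Yao and Yin, run without inertia or fixed point constraints, in $L^p$ spaces with $p>2$ and dimension at least five. The operators are pseudomonotone and $\nu$-Hölder, a common solution exists, and the data are bounded by a sufficiently large constant. For two variational inequalities, the number of iterations needed to bring the residual below $\varepsilon$ has exact order $\varepsilon^{-p(p-1)(1+1/\nu)}$. For one variational inequality the exponent is strictly smaller and is the largest of three explicit expressions. The bounds match up to constants, except on one segment of the $(p,\nu)$-plane, where they differ by a squared logarithm. For Lipschitz operators the two exponents are $2p(p-1)$ and $p^2-2$. All lower bounds are attained by monotone operators.

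**Keywords:** variational inequality, Bregman projection, linesearch, iteration complexity, lower bound.

**MSC2020:** 47H05, 47J25, 65K15, 90C60.

## 1. Introduction

Given a closed convex set $C$ in a real Banach space $E$ and an operator $A:C\to E^*$, the variational inequality problem (VIP) asks for $z\in C$ with

$$\langle Az,x-z\rangle\ge0,\quad\forall x\in C.\tag{1}$$

A standard approach that needs no Lipschitz constant finds a separating half-space by a linesearch and then projects. It was developed by Iusem and Svaiter [8], Solodov and Svaiter [12] and He [6]. Reich et al. [9] studied such methods in Hilbert spaces, and Eskandani et al. [3] in Banach spaces. Ceng, Yao and Yin [1] proposed a Bregman version in $p$-uniformly convex and uniformly smooth spaces which alternates between two VIPs. Their theorem concerns weak convergence and gives no rate.

Rates for Euclidean methods of this type under error bounds appear in [6, 11, 12]. Iusem et al. [7] treated a stochastic hyperplane method for Hölder operators. Dang and Lan [2] obtained the rate $O(n^{-\nu/2})$ for a non-Euclidean extragradient method with a strongly convex kernel. Yoon et al. [13] gave upper bounds for linesearch extragradient methods on monotone Hölder equations. These results do not cover the kernel $\|x\|^p/p$ of [1] when $p>2$, and we know of no earlier matching bounds for a half-space linesearch method with that kernel.

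In this paper we find such bounds for the algorithm of [1] with zero inertia and identity fixed point mappings. For $\nu$-Hölder operators, the argument behind inequality (27) of [1] gives $O(\varepsilon^{-\Gamma})$ iterations, where

$$\Gamma=p(p-1)(1+1/\nu).$$

We show that this cannot be improved, even for two convex minimization problems in $\ell_p^3$. For a single VIP in $L^p$ the exponent can be lowered to $\gamma=\max\{\gamma_1,\gamma_2,\gamma_3\}<\Gamma$, where $a=p-1-\nu$ and

$$\gamma_1=\frac{p(p-1)}{\nu},\qquad \gamma_2=p(p-\nu)+\frac a\nu,\qquad \gamma_3=\frac{p^2}{1+\nu}+\frac{2a}\nu.\tag{2}$$

The upper bound has an extra factor $\log^2(1/\varepsilon)$ when $p=2+2\nu$ and $\nu\le1/\sqrt2$. Monotone examples in $\ell_p^5$ show that $\gamma$ cannot be lowered. All our examples depend on $\varepsilon$, but the bounds on their data do not.

Each exponent in (2) dominates on an open set of parameters. Indeed,

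$$\gamma_2>\gamma_1\iff \nu>1-\frac1p,\qquad \gamma_3>\gamma_1\iff p<2+2\nu,\qquad \gamma_3>\gamma_2\iff p<\frac{1+\nu}{\nu^2}.$$

The three regions meet at $(p,\nu)=(2+\sqrt2,1/\sqrt2)$. The upper bound for one VIP rests on viewing $\sum_n\langle Ax_n,x_n-x_{n+1}\rangle$ as a Riemann–Stieltjes sum and applying Young's argument [14]. The line $p=2+2\nu$ is the threshold for that argument.

## 2. Preliminaries

Throughout, $2<p<\infty$, $1/p+1/q=1$, $0<\nu\le1$, and $E$ is $p$-uniformly convex and uniformly smooth. We write $X\lesssim Y$ if $X\le KY$, where $K$ depends only on $E,p,\nu$, the data bound $M$ below and the parameters of the algorithm. The letter $K$ denotes such constants, and $X\asymp Y$ means $X\lesssim Y\lesssim X$.

Let $J$ be the gradient of $\|x\|^p/p$, and let

$$D(x,y)=\|x\|^p/p-\|y\|^p/p-\langle Jy,x-y\rangle.$$

There is $c_E>0$ such that (see [10])

$$c_E\|x-y\|^p\le D(x,y)\le D(x,y)+D(y,x)=\langle Jx-Jy,x-y\rangle.\tag{3}$$

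Expanding the definition gives

$$\begin{aligned}D(z,x)-D(z,x')&=\langle Jx-Jx',x'-z\rangle+D(x',x)\\&=\langle Jx-Jx',x-z\rangle-D(x,x').\end{aligned}\tag{4}$$

The Bregman projection $\Pi_Cx$ minimizes $D(\cdot,x)$ over $C$. With $N_C$ denoting the normal cone,

$$x'=\Pi_Cx\iff x'\in C\ \text{ and }\ Jx-Jx'\in N_C(x').\tag{5}$$

In $L^p$ the map $J$ acts pointwise by $Jx=|x|^{p-2}x$. We use the same symbol for this scalar function. The following property of the Mazur map is well known.

**Lemma 2.1.** *In $L^p$, the metric $d(x,y)=\big\||x|^{p/2-1}x-|y|^{p/2-1}y\big\|_2$ satisfies $d(x,y)^2\asymp D(x,y)$. In particular, $D(x,y)\ge c_p\langle Jx-Jy,x-y\rangle$ for some $c_p>0$.*

*Proof.* For scalars, $D$ and $d^2$ are $p$-homogeneous and positive off the diagonal. Their ratio extends continuously to the nonzero points of the diagonal, with value $2(p-1)/p^2$. It therefore lies between positive constants on the unit circle. Integration proves the first claim, and (3) gives the second. □

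**Lemma 2.2.** *Let $C\subset L^p$, let $A:C\to L^q$ be $\nu$-Hölder with constant $M$, and let $x_1,\dots,x_{N+1}\in C$. Put $\kappa=2(1+\nu)/p$, $d_n=d(x_n,x_{n+1})$ and*

$$L(i,j)=\sum_{i\le n<j}d_n,\qquad W(i,j)=\sum_{i\le n<j}\langle Ax_n,x_n-x_{n+1}\rangle.$$

*Set $Z(i,j)=W(i,j)-\langle Ax_i,x_i-x_j\rangle$.*

*(i) If $\kappa>1$, then $|Z(i,j)|\lesssim L(i,j)^\kappa$.*

*(ii) Suppose that $N$ is a power of two and $\sum d_n^2\lesssim1$. Then $|Z(1,N+1)|\lesssim N^{1-\kappa/2}$ if $\kappa<1$, and $|Z(1,N+1)|\lesssim N^{1/2}\log N$ if $\kappa=1$.*

*Proof.* To a partition $(i_r)$ of an index interval associate the sum $\sum_r\langle Ax_{i_r},x_{i_r}-x_{i_{r+1}}\rangle$. Deleting a point $n$ with neighbours $n_-<n<n_+$ changes this sum by an amount of modulus

$$|\langle Ax_n-Ax_{n_-},x_n-x_{n_+}\rangle|\lesssim L(n_-,n_+)^\kappa,$$

by (3) and Lemma 2.1.

For (i) we follow Young [14]. If a partition of $[i,j]$ has $m$ interior points, one of them has $L(n_-,n_+)\le2L(i,j)/m$. Delete it and repeat. The claim follows from $\sum m^{-\kappa}<\infty$.

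For (ii) delete the points dyadically. By the Cauchy–Schwarz and Hölder inequalities, the $N/m$ dyadic blocks $I$ of length $m$ contribute at most a constant times

$$\sum_I\Big(m\sum_{n\in I}d_n^2\Big)^{\kappa/2}\lesssim m^{\kappa-1}N^{1-\kappa/2}.$$

Sum over $m=2,4,\dots,N$. □

## 3. Main results

Let $C\subset E$ be closed and convex, $A_1,A_2:C\to E^*$ and $x_1\in C$. We impose the following conditions for $i=1,2$.

**(C1):** $\|A_ix-A_iy\|\le M\|x-y\|^\nu$ for all $x,y\in C$.

**(C2):** There is $z\in C$, independent of $i$, with $\langle A_ix,x-z\rangle\ge0$ for all $x\in C$.

**(C3):** $\|x_1\|,\|z\|,\|A_iz\|\le M$.

For pseudomonotone operators, every common solution of the two VIPs satisfies (C2).

**Algorithm 3.1.** *Given an operator $A$ and parameters $\mu>0$, $0<\lambda<1/\mu$ and $0<l<1$, define $T_As$ for $s\in C$ by three steps.*

**Step 1.** *Put $y=\Pi_CJ^{-1}(Js-\lambda As)$ and $e=e_A(s)=s-y$.*

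**Step 2.** *Let $\tau$ be the largest of $1,l,l^2,\dots$ such that*

$$\langle As-A(s-\tau e),e\rangle\le\frac\mu2D(s,y).\tag{6}$$

*Put $t=s-\tau e$ and $\delta=\tau D(s,y)/(2\lambda)$.*

**Step 3.** *Let $T_As$ be the Bregman projection of $s$ onto the cut $\{x\in C:\langle At,s-x\rangle\ge\delta\}$.*

*Using parameters $(\lambda_i,\mu_i,l_i)$ for $A_i$, iterate $v_n=T_{A_1}x_n$ and $x_{n+1}=T_{A_2}v_n$.*

This is Algorithm 3.1 of [1] with the admissible choices $\epsilon_n=0$ and $S=S_i=I$, for which its sets $Q_n$ and $\bar Q_n$ equal $C$. If $e_A(s)=0$, then $T_As=s$. Thus $A_2=0$ gives the method for one VIP.

For $0<\varepsilon\le1/2$, let $N(\varepsilon)$ be the supremum of the integers $N\ge0$ such that

$$\max\{\|e_{A_1}(x_n)\|,\|e_{A_2}(v_n)\|\}\ge\varepsilon\quad\text{for }1\le n\le N.$$

Put $\beta=p+a/\nu=(p-1)(1+1/\nu)$. Then $\Gamma=p\beta$ and

$$\gamma_1-\beta=\frac{a(p-1)}\nu,\qquad\gamma_2-\beta=ap,\qquad\gamma_3-\beta=\frac{ap}{1+\nu}+\frac a\nu.\tag{7}$$

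We begin with the upper bounds. The weight in part (ii) of the next lemma strengthens the usual Fejér inequality.

**Lemma 3.1.** *Let $A$ satisfy (C1) and (C2), and suppose that $e=e_A(s)\ne0$. Then $s'=T_As$ is well defined and the cut contains $z$. With $g=\langle As,e\rangle$, $D_s=D(s,y)$ and $F=D(z,s)-D(z,s')$, the following hold.*

*(i) $D_s\le\lambda g$, and $\langle As,s-x\rangle\le g+D(x,s)/\lambda$ for all $x\in C$.*

*(ii) $F\ge(\lambda g/D_s)\,D(s',s)\ge D(s',s)$.*

*(iii) If $\|e\|\ge\varepsilon$, then $D_s\gtrsim\varepsilon^p$, $\tau\gtrsim\varepsilon^{a/\nu}$ and $\delta\gtrsim\varepsilon^\beta$.*

*Proof.* By (5) and (3), $\lambda g\ge\langle Js-Jy,e\rangle\ge D_s$. The point $y$ minimizes $\lambda\langle As,\cdot\rangle+D(\cdot,s)$ on $C$, so $\lambda\langle As,y-x\rangle\le D(x,s)$. This proves (i).

The linesearch terminates by continuity. By (C2), (6) and (i),

$$\langle At,s-z\rangle\ge\tau\langle At,e\rangle\ge\tau(g-\mu D_s/2)\ge\tau g/2.$$

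Hence $\theta:=\delta/\langle At,s-z\rangle\le D_s/(\lambda g)\le1$. The cut therefore contains both $z$ and $(1-\theta)s+\theta z$. Testing (5) with the latter point gives

$$\theta\langle Js-Js',s'-z\rangle\ge(1-\theta)\langle Js-Js',s-s'\rangle\ge(1-\theta)D(s',s).$$

By (4), $F\ge D(s',s)/\theta$, which proves (ii).

If $\tau<1$, then $\tau/l$ was rejected, so

$$\tfrac\mu2D_s<M(\tau/l)^\nu\|e\|^{1+\nu}\lesssim\tau^\nu D_s^{(1+\nu)/p}.$$

Together with (3) this proves (iii), the case $\tau=1$ being immediate. □

**Lemma 3.2.** *Under (C1)–(C3), the iterates and the quantities $e,t,At,g,D_s$ are bounded by a constant, and the decrements $F$ have sum $\lesssim1$. Moreover, $N(\varepsilon)\lesssim\varepsilon^{-\Gamma}$.*

*Proof.* The function $D(z,\cdot)$ does not increase along the iteration. This bounds $\sum F$, the iterates $s$, and hence $As$. The inequality $c_E\|e\|^p\le\lambda\|As\|\|e\|$ bounds $e$ and the remaining quantities. If $\|e\|\ge\varepsilon$, then $\|s-s'\|\ge\delta/\|At\|\gtrsim\varepsilon^\beta$, so $F\gtrsim\varepsilon^{p\beta}$. □

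**Lemma 3.3.** *Let $E=L^p$ and $A_2=0$, and assume (C1)–(C3). If $p\ne2+2\nu$, then $N(\varepsilon)\lesssim\varepsilon^{-\gamma}$. If $p=2+2\nu$, then $N(\varepsilon)\lesssim\varepsilon^{-\gamma}+\varepsilon^{-\gamma_1}\log^2(1/\varepsilon)$.*

*Proof.* Write $A=A_1$, attach the index $n$ to the quantities of Lemma 3.1 at $s=x_n$, and suppose that $\|e_n\|\ge\varepsilon$ for $n\le N$. We use the notation of Lemma 2.2, noting that $\kappa<2$. Put $W_n=W(n,n+1)$ and $\Theta=\varepsilon^{\beta-\gamma}\ge1$. Lemmas 2.1 and 3.1 give

$$\|x_n-x_{n+1}\|^p\lesssim d_n^2\lesssim F_nD_n/g_n\lesssim F_n.\tag{8}$$

We shall repeatedly use

$$X\le Y+X^kY^{1-k}\qquad(X\ge0,\ Y>0,\ k\ge1).\tag{9}$$

Since $x_{n+1}$ lies in the cut,

$$W_n\ge\delta_n-M(\tau_n\|e_n\|)^\nu\|x_n-x_{n+1}\|.$$

By (8) and (9) with $k=p$, the subtracted term is at most $\delta_n/2+K\tau_n^{p\nu-p+1}D_n^{-a}F_n$. By Lemma 3.1(iii), the coefficient of $F_n$ is $\lesssim\varepsilon^{-ap}$ if $p\nu\ge p-1$, and $\lesssim\varepsilon^{-a(p-1)/\nu}$ otherwise. Thus (7) yields

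$$W_n\ge\delta_n/2-K\Theta F_n.\tag{10}$$

*Case 1: $\kappa\le1$.* At the cost of a factor two, we may assume that $N$ is a power of two. If $\kappa<1$, summing (10) and applying Lemma 2.2(ii) gives

$$N\varepsilon^\beta\lesssim\Theta+N^{1-\kappa/2}.$$

Since $2\beta/\kappa=\gamma_1$, it follows that $N\lesssim\varepsilon^{-\gamma}$. If $\kappa=1$, the last term has an additional factor $\log N$. This factor is $\lesssim\log(1/\varepsilon)$ by Lemma 3.2, and the stated bound follows.

*Case 2: $1<\kappa<2$.* We have $D(x_j,x_i)\lesssim\min\{1,L(i,j)^2\}\le L(i,j)^\kappa$. Lemmas 2.2(i) and 3.1(i) therefore provide a constant $K_0>0$ with

$$W(i,j)\le g_i+K_0L(i,j)^\kappa\qquad(i\le N,\ i\le j\le N+1).\tag{11}$$

Introduce a pathwise analogue of Fukushima's regularized gap function [4]:

$$\Psi_n=\max_{n\le j\le N+1}\{W(n,j)-3K_0L(n,j)^\kappa\}.$$

Then $\Psi_n\ge0$ and $\Psi_1\le g_1\lesssim1$.

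Fix $n\le N$ and let $j$ attain the maximum defining $\Psi_{n+1}$. Put $L=L(n+1,j)$ and $W_n^-=\max\{-W_n,0\}$. By $\Psi_{n+1}\ge0$ and (11),

$$3K_0L^\kappa\le W(n,j)-W_n\le g_n+W_n^-+2K_0(L^\kappa+d_n^\kappa).$$

Hence $L^\kappa\lesssim g_n+W_n^-+d_n^\kappa$. Using the same $j$ in the definition of $\Psi_n$, we obtain

$$\begin{aligned}W_n+\Psi_{n+1}-\Psi_n&\le3K_0\big((L+d_n)^\kappa-L^\kappa\big)\\&\lesssim d_n(g_n+W_n^-+d_n^\kappa)^{1-1/\kappa}\\&\lesssim d_ng_n^{1-1/\kappa}+d_n^\kappa+W_n^-.\end{aligned}\tag{12}$$

We estimate the three terms. Since $\kappa<2$ and $g_n\ge D_n/\lambda$, (8) gives $d_n^2g_n^{2-2/\kappa}\lesssim F_nD_n^{2-2/\kappa}$. Note that $1-2/\kappa=-a/(1+\nu)$. Apply (9) with $Y=\delta_n/8$, taking $k=2$ for the first term and $k=2/\kappa$ for the second. Including their constant factors, these two terms total at most

$$\frac{\delta_n}4+K\Big(\tau_n^{-1}D_n^{-a/(1+\nu)}+\delta_n^{-a/(1+\nu)}\Big)F_n.$$

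By Lemma 3.1(iii) and (7), the bracket is $\lesssim\varepsilon^{\beta-\gamma_3}+\varepsilon^{\beta-\gamma_1}\lesssim\Theta$. Also $W_n^-\lesssim\Theta F_n$ by (10). Combining (10) and (12) now gives

$$\delta_n/4\le\Psi_n-\Psi_{n+1}+K\Theta F_n.$$

Summation yields $N\varepsilon^\beta\lesssim\Theta$, that is, $N\lesssim\varepsilon^{-\gamma}$. □

We turn to the lower bounds. From now on $\varepsilon$ is small, constants do not depend on $M$, and $o(\cdot)$ refers to $\varepsilon\to0$, uniformly along the iteration. Write $(\lambda,\mu,l)=(\lambda_1,\mu_1,l_1)$. Let $\tau_*$ be the power of $l$ in $(l\varepsilon^{a/\nu},\varepsilon^{a/\nu}]$, and put

$$\eta=\tau_*\varepsilon,\qquad\Delta=\tau_*\varepsilon^p.$$

Then $\tau_*\to0$, $\eta^\nu\asymp\varepsilon^{p-1}$ and $\Delta\asymp\varepsilon^\beta$.

We say that a map *has scale* $r$ if its Lipschitz constant is $\lesssim r^{\nu-1}$ and its oscillation is $\lesssim r^\nu$. Its $\nu$-Hölder constant is then $\lesssim1$. The *ramp* on an interval is the continuous function that is $0$ to its left, $1$ to its right, and affine on it. Let $\psi$ be $2\varepsilon^{p-1}$ times the ramp on $[\eta,\eta/l]$. It has scale $\eta$.

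We identify iterates by the following consequence of (5). If $s'\in C$ and $\sigma\ge0$ satisfy

$$\langle At,s-s'\rangle=\delta,\qquad Js-\sigma\lambda At-Js'\in N_C(s'),\tag{13}$$

then $s'=T_As$.

**Lemma 3.4.** *There are gradients $A_1,A_2$ of convex functions on $\ell_p^3$, a polyhedron $C$ and a starting point satisfying (C1)–(C3) with $M\lesssim1$, for which $N(\varepsilon)\gtrsim\varepsilon^{-\Gamma}$.*

*Proof.* Fix $b_1>1$ with $c_E(b_1-1)^p\ge2b_1^{p-1}$, and put $b_2=4b_1+4+2/l$. In coordinates $x=(\rho,h,\xi)$ define

$$C=\{\xi\le\varepsilon,\ h+\varepsilon^{p-1}\xi\ge0\},\qquad m(x)=b_2\Delta\rho-h-\Delta/l,$$

$$A_1x=\lambda^{-1}(0,2,\psi(\xi)),\qquad A_2x=\lambda_2^{-1}\min\{m(x)_+,b_1\Delta\}^{p-1}\nabla m.$$

Both operators are gradients of convex functions and have bounded Hölder constants. The point $z=(0,-\Delta/l,\eta/l)$ solves both VIPs, since $-A_1z\in N_C(z)$ and $m(z)=0$.

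Start at $x_1=(1,\Delta,0)$. Suppose that $x_n=s=(\rho,h,0)$ with $1/2\le\rho\le1$ and $\Delta\le h\le b_2\Delta$.

*The step for $A_1$.* Here $y=(\rho,-\varepsilon^p,\varepsilon)$. Indeed, with $c=2-Jh-J(\varepsilon^p)>1$,

$$Js-\lambda A_1s-Jy=c(0,-1,-\varepsilon^{p-1})+(c-1)\varepsilon^{p-1}(0,0,1)\in N_C(y).$$

Thus $\|e\|\ge\varepsilon$ and $D_s=(1/q+o(1))\varepsilon^p\le\varepsilon^p$. The left side of (6) equals $\varepsilon\psi(\tau\varepsilon)/\lambda$, so the accepted step is $\tau_*$. By (13), $v_n=(\rho,h_0,0)$, where $h_0=h-\tau_*D_s/4\ge3\Delta/4$.

*The step for $A_2$.* We claim that $x_{n+1}=(\rho',h',0)$ with

$$\Delta\le h'\le b_2\Delta,\qquad 0\le J\rho-J\rho'\le(b_2\Delta)^p.\tag{14}$$

If $m(v_n)\le0$, then $x_{n+1}=v_n$ and $h_0\ge(b_2/2-1/l)\Delta\ge\Delta$, so (14) holds.

Suppose that $m(v_n)>0$, and denote the points $y,t$ of this step by $\bar y,\bar t$. The curve $J^{-1}(Jv_n-\sigma\nabla m)$, $\sigma\ge0$, lies in $C$, and $m$ decreases to $-\infty$ along it. It contains $\bar y$. Since the cut is nonempty, $A_2\bar t$ is a positive multiple of $\nabla m$, so by (13) the curve also contains $x_{n+1}$. Consequently

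$$h'\ge h_0,\qquad J\rho-J\rho'=b_2\Delta(Jh'-Jh_0).$$

The cut is $\{x\in C:m(x)\le m(x_{n+1})\}$ and contains $z$. Hence $m(x_{n+1})\ge0$, which gives both upper bounds in (14).

It remains to prove $h'\ge\Delta$ when $h_0<\Delta$. In that case $m(v_n)\ge b_1\Delta$. The second coordinate of $\bar y$ lies in $[b_1\Delta,(b_1+1)\Delta]$ and the first is $\rho-O(\Delta^p)$. By the choice of $b_2$, we get $m(\bar y)\ge b_1\Delta$. So $A_2\bar y=A_2v_n$, the full step is accepted, and

$$m(v_n)-m(x_{n+1})=\frac{D(v_n,\bar y)}{2(b_1\Delta)^{p-1}}\ge\Delta.$$

Therefore $h'-h_0\ge\Delta-O(\Delta^{p+1})$, which proves (14).

By induction, $\rho$ remains at least $1/2$ for $\gtrsim\Delta^{-p}\asymp\varepsilon^{-\Gamma}$ iterations. □

The examples with one operator have a common component. It is a slow rotation that enlarges the right side of (6) without affecting the left side. In $\mathbb R^2$, let $|\cdot|$ be the Euclidean norm and let $\perp$ denote rotation by a right angle.

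Put $U=[1,3]^2\subset\ell_p^2$, $u_*=(2,2)$ and $V(u)=D(u_*,u)$. Fix $u_1\ne u_*$ so close to $u_*$ that the compact set

$$U_0=\{u:|V(u)-V(u_1)|\le V(u_1)/2\}$$

lies in the interior of $U$. Given a compact convex set $P\subset\ell_p^m$ and a continuous monotone operator $B$ on $P$, define

$$C=U\times P,\qquad A(u,x)=\lambda^{-1}\big(\Lambda\varepsilon^{p/2}(u-u_*)^\perp,\ Bx\big).\tag{15}$$

This operator is monotone, and its VIP is solvable because $C$ is compact [5]. Thus (C2) holds. A subscript $P$ denotes the second component of a point.

**Lemma 3.5.** *For each $Q_0>0$ there are constants $\Lambda$ and $Q\ge Q_0$, independent of $P$ and $B$, with the following property. Suppose that $s=(u,s_P)$, $u\in U_0$ and $D(s_P,y_P)\le5\varepsilon^p$. Then:*

*(i) Condition (6) has the form*

$$\chi(\tau):=\langle Bs_P-B(s_P-\tau e_P),e_P\rangle\le X,$$

*where $X\in[Q_0\varepsilon^p,Q\varepsilon^p]$ does not depend on $\tau$. Also $Q_0\tau\varepsilon^p\le\lambda\delta\le Q\tau\varepsilon^p$.*

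*(ii) Let $\alpha$ be the first component of $\lambda At$, and put $u(\sigma)=J^{-1}(Ju-\sigma\alpha)$. For $0\le\sigma\le1$ we have $u(\sigma)\in U$ and*

$$0\le\langle\alpha,u-u(\sigma)\rangle\lesssim\sigma\varepsilon^p,\qquad|V(u(\sigma))-V(u)|\lesssim\sigma(\tau+\sigma)\varepsilon^p.$$

*Proof.* Step 1 separates over the two factors. On $U$ the map $J$ is bi-Lipschitz and $D$ is comparable with the squared Euclidean distance. Since $U_0$ avoids $u_*$ and $\partial U$, for small $\varepsilon$ the first factor contributes between $c_1\Lambda^2\varepsilon^p$ and $c_2\Lambda^2\varepsilon^p$ to $D_s$. Here $c_1,c_2>0$ do not depend on $\Lambda$. Choose $\Lambda$ and then $Q$ so that

$$Q_0\varepsilon^p\le\lambda\mu D_s/2\le D_s/2\le Q\varepsilon^p.$$

The rotation contributes nothing to the left side of (6), so (i) follows.

Let $t_U$ be the first component of $t$. Then $\langle\alpha,t_U-u_*\rangle=0$ and

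$$|\alpha|\lesssim\varepsilon^{p/2},\qquad|u-t_U|\lesssim\tau\varepsilon^{p/2},\qquad|u-u(\sigma)|\lesssim\sigma\varepsilon^{p/2}.$$

By (4), $V(u)-V(u(\sigma))$ lies between $\sigma\langle\alpha,u(\sigma)-t_U\rangle$ and $\sigma\langle\alpha,u-t_U\rangle$. These facts and the monotonicity of $J$ give (ii). □

Fix $Q_0=10+504/c_p$, with $c_p$ from Lemma 2.1, and the corresponding $\Lambda$ and $Q$. In the next example, the long steps accepted by the linesearch undo the progress of the short ones.

**Lemma 3.6.** *For each $i\in\{1,2\}$ there is a monotone problem in $\ell_p^4$ with $A_2=0$, satisfying (C1)–(C3) with $M\lesssim1$, for which $N(\varepsilon)\gtrsim\varepsilon^{-\gamma_i}$.*

*Proof.* Let $\hat\tau\le1$ be a power of $l$ such that $\omega:=(\tau_*/\hat\tau)^\nu\le1/(2Q)$. Put

$$\hat\eta=\hat\tau\varepsilon,\qquad R=\omega\hat\eta,\qquad G=\varepsilon^{p-1}/\omega,\qquad k=5G/\hat\eta.$$

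Then $G\asymp\hat\eta^\nu$, $GR=\hat\tau\varepsilon^p$, $kR=5\varepsilon^{p-1}$ and $\eta/\hat\eta\le\omega$. In the $(h,\xi)$-plane write $r=h+\omega\xi$, and let

$$P=\{0\le\xi\le\varepsilon,\ 0\le r\le2QR\}.$$

Let $\phi_1,\phi_2$ vanish at $0$ and have as derivatives the ramps on $[0,\eta]$ and $[\hat\eta,\hat\eta/l]$, respectively. On $P$, the function

$$\mathcal L(r,\xi)=k\phi_1(\xi)(r+R)+k\phi_2(\xi)(2QR-r)-3Gr-2\varepsilon^{p-1}\xi$$

is affine in $r$ and convex in $\xi$. So $(-\mathcal L_r,\mathcal L_\xi)$ is monotone in $(r,\xi)$, and $B=(-\mathcal L_r,\mathcal L_\xi-\omega\mathcal L_r)$ is monotone in $(h,\xi)$. Explicitly,

$$\begin{aligned}B_h&=3G-k(\phi_1-\phi_2),\\B_\xi&=k\phi_1'\cdot(r+R)+k\phi_2'\cdot(2QR-r)-2\varepsilon^{p-1}+\omega B_h.\end{aligned}$$

The function $\mathcal L_r$ has scale $\hat\eta$ and $\mathcal L_\xi$ has scale $\eta$. Hence (15), started at $(u_1,0,0)$, satisfies (C1)–(C3) with $M\lesssim1$.

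Consider $s=(u,h,0)$ with $u\in U_0$ and $0\le h\le2QR$. Note that $h\le\varepsilon$.

*The residual.* We have $Bs_P=(3G,\varepsilon^{p-1})$ and $y_P=(-\omega\varepsilon,\varepsilon)$. Indeed, $c=3G-Jh-J(\omega\varepsilon)\ge2G$, and

$$Js_P-Bs_P-Jy_P=c(-1,-\omega)+(c\omega-2\varepsilon^{p-1})(0,1)\in N_P(y_P).$$

Thus $\|e\|\ge\varepsilon$, and $D(s_P,y_P)\le5\varepsilon^p$ by (3). Lemma 3.5 applies.

*The linesearch.* In the coordinates $(r,\xi)$, the vector $e_P$ is $(h,-\varepsilon)$ and the trial point is $((1-\tau)h,\tau\varepsilon)$. Every trial $\tau>\hat\tau$ is rejected, since then $\chi(\tau)\ge k\varepsilon(2Q+1)R>Q\varepsilon^p$. For $\tau_*\le\tau\le\hat\tau$,

$$\chi(\tau)=5\varepsilon^p\big(1+(1-\tau_*/2)h/R\big),$$

which does not depend on $\tau$. Since $Q_0\ge10$, there are only two possible outcomes:

* a *long step*, with $\tau=\hat\tau$, $h\le QR$ and $-2G\le B_h(t_P)\le-G$;
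* a *short step*, with $\tau<\tau_*$, $h>R$ and $B_h(t_P)\ge2G$.

For a long step, $B_\xi(t_P)\ge kR-4\varepsilon^{p-1}>0$. For a short step, $B_\xi(t_P)\ge-2\varepsilon^{p-1}+2\omega G=0$.

*The projection.* Put $Jh(\sigma)=Jh-\sigma B_h(t_P)$ and $s(\sigma)=(u(\sigma),h(\sigma),0)$. Choose $\sigma_0>0$ with $|h(\sigma_0)-h|=QR\tau/\hat\tau$. This displacement is $QR$ upward for a long step and less than $R$ downward for a short step. So $h(\sigma)\in[0,2QR]$ for $0\le\sigma\le\sigma_0$, and

$$\sigma_0\le(2QR)^{p-1}/G\le\hat\tau.$$

Moreover, $\lambda\langle At,s-s(\sigma_0)\rangle\ge GQR\tau/\hat\tau\ge\lambda\delta$. Hence $\langle At,s-s(\sigma)\rangle=\delta$ for some $\sigma\le\sigma_0$. Since $B_\xi(t_P)\ge0$ and $\xi\ge0$ on $P$, (13) shows that $T_As=s(\sigma)$.

*The count.* By Lemma 3.5(ii), this step changes $V$ by

$$\lesssim\sigma\hat\tau\varepsilon^p=\sigma GR\le R\,|Jh(\sigma)-Jh|.$$

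A short step lowers $Jh$ by $\lesssim R^{p-1}\tau_*/\hat\tau$. The total rise of $Jh$ in long steps exceeds its total fall by at most $(2QR)^{p-1}$. So, as long as $u$ stays in $U_0$, the first $n$ steps change $V$ by $\lesssim R^p(1+n\tau_*/\hat\tau)$. Since $R\to0$,

$$N(\varepsilon)\gtrsim\frac{\hat\tau}{\tau_*R^p}.$$

Taking $\hat\tau=l^{-m}\tau_*$ with a sufficiently large fixed integer $m$ gives $R\asymp\varepsilon^{(p-1)/\nu}$ and the exponent $\gamma_1$. Taking $\hat\tau=1$ gives $R\asymp\varepsilon^{p-\nu}$ and the exponent $\gamma_2$. □

In the last example, the enlarged cut makes a small fast rotation overshoot, so that it does not decay.

**Lemma 3.7.** *There is a monotone problem in $\ell_p^5$ with $A_2=0$, satisfying (C1)–(C3) with $M\lesssim1$, for which $N(\varepsilon)\gtrsim\varepsilon^{-\gamma_3}$.*

*Proof.* Put $R=\varepsilon^{p/(1+\nu)}=o(\varepsilon)$. Let $\pi$ be the Euclidean projection onto $\{w\in\mathbb R^2:|w|\le3\}$, and define

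$$f(w)=3w^\perp+(504+Q)\tau_*(w-\pi w),$$

$$P=\{(Rw,\xi):0\le\xi\le\varepsilon,\ |w|\le8+\xi/\varepsilon\},\qquad B(Rw,\xi)=(R^\nu f(w),Q\psi(\xi)).$$

The operator $B$ is monotone and its components have scales $R$ and $\eta$. So (15) satisfies (C1)–(C3) with $M\lesssim1$. On $P$ we have $3|w|\le|f(w)|\le28$.

Start with $u=u_1$, $w=(3,0)$ and $\xi=0$. Consider $s=(u,Rw,0)$ with $u\in U_0$ and $1\le\|w\|_p\le5$. Recall that $\|w\|_p\le|w|\le\sqrt2\|w\|_p$.

*The residual and the linesearch.* The last coordinate of $y$ equals $\varepsilon$. Otherwise the direction $v=(-Rf(w)/|f(w)|,\varepsilon)$ would be feasible at $y_P$, and (5) would give

$$0\le\langle Bs_P+Jy_P-Js_P,v\rangle\le-3\varepsilon^p+O(R^p)+\varepsilon^p<0.$$

Thus $\|e\|\ge\varepsilon$ and $D(s_P,y_P)=(1/q+o(1))\varepsilon^p$. Since $\chi(\tau)=Q\varepsilon\psi(\tau\varepsilon)+o(\varepsilon^p)$, Lemma 3.5(i) shows that the accepted step is $\tau_*$. Hence $t_P=(R\tilde w,\eta)$ with $|\tilde w-w|\le18\tau_*$. Writing $b=f(\tilde w)$, we have $Bt_P=(R^\nu b,0)$ and

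$$2\le|b|\le28,\qquad|\langle b,w-\tilde w\rangle|\le504\tau_*.\tag{16}$$

*The projection.* Follow the curve $J^{-1}(Js-\sigma\lambda At)$ and write $\sigma=R^a\varsigma$. Its second component is $(Rw',0)$, where $Jw'=Jw-\varsigma b$. The scalar map $J$ is increasing and Lipschitz on bounded sets, so $\langle b,w-w'\rangle\gtrsim\varsigma$ for $0\le\varsigma\le1$. The first equation in (13) reads

$$\varepsilon^p\langle b,w-w'\rangle+\langle\alpha,u-u(\sigma)\rangle=\lambda\delta.$$

By Lemma 3.5 it has a solution with $\varsigma\lesssim\tau_*$. Then $w'-w=o(1)$, so the resulting point lies in $C$ and equals $T_As$. Since $\sigma=o(\tau_*)$, the same lemma gives

$$(Q_0-1)\tau_*\le\langle b,w-w'\rangle\le Q\tau_*.\tag{17}$$

*Invariance.* Note that $D(0,w)=\|w\|_p^p/q$. If $\|w\|_p\le2$, then $|\tilde w|<3$ and $\langle b,\tilde w\rangle=0$. By (4), Lemma 2.1, (16) and (17),

$$D(0,w)-D(0,w')=\varsigma\langle b,w\rangle-D(w,w')\le\varsigma\tau_*\big(504-c_p(Q_0-1)\big)<0.$$

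If $\|w\|_p\ge4$, then $\langle b,\tilde w\rangle\ge3(504+Q)\tau_*$. By (4), (16) and (17),

$$D(0,w)-D(0,w')\ge\varsigma\langle b,w'\rangle>0.$$

As $w'-w=o(1)$, the condition $1\le\|w\|_p\le5$ is preserved.

*The count.* By Lemma 3.5(ii), each step changes $V$ by $\lesssim R^a\tau_*^2\varepsilon^p=R^p\tau_*^2\asymp\varepsilon^{\gamma_3}$. Thus $u$ stays in $U_0$ for $\gtrsim\varepsilon^{-\gamma_3}$ steps. □

We can now state the main theorem. Let $\mathcal N_2(\varepsilon)$ be the supremum of $N(\varepsilon)$ over all data satisfying (C1)–(C3). Let $\mathcal N_1(\varepsilon)$ be the same supremum restricted to $A_2=0$.

**Theorem 3.1.** *Let $2<p<\infty$ and $0<\nu\le1$, and let $E$ be a real $L^p$ space of dimension at least five. Fix any admissible parameters in Algorithm 3.1. There is $M_0$, depending only on $p,\nu$ and these parameters, such that for each fixed $M\ge M_0$ the following hold as $\varepsilon\to0$.*

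*(i) $\mathcal N_2(\varepsilon)\asymp\varepsilon^{-\Gamma}$.*

*(ii) $\mathcal N_1(\varepsilon)\asymp\varepsilon^{-\gamma}$, unless $p=2+2\nu$ and $\nu\le1/\sqrt2$. In that case*

$$\varepsilon^{-\gamma}\lesssim\mathcal N_1(\varepsilon)\lesssim\varepsilon^{-\gamma}\log^2(1/\varepsilon).$$

*Both statements remain true if the operators are required to be pseudomonotone, or monotone. Statement (i) remains true for gradients of convex functions. For $\nu=1$,*

$$\mathcal N_1(\varepsilon)\asymp\varepsilon^{-(p^2-2)},\qquad\mathcal N_2(\varepsilon)\asymp\varepsilon^{-2p(p-1)}.$$

*Proof.* The upper bounds are Lemmas 3.2 and 3.3. On the line $p=2+2\nu$ we have $\gamma_2>\gamma_1$ exactly when $\nu>1/\sqrt2$, and the logarithmic term is then absorbed.

Lemmas 3.4, 3.6 and 3.7 give the lower bounds in $\ell_p^m$ with $m\le5$. To transfer them to $E$, choose $m$ disjointly supported unit vectors. They define an isometry $\iota:\ell_p^m\to E$ with a left inverse $\Phi$ of norm one. Replace $C$ by $\iota C$ and $A_i$ by $\Phi^*A_i\Phi$. This preserves (C1)–(C3), monotonicity and the gradient property. It also preserves the iterates, because the algorithm is determined by $D$ on $C\times C$ and by the pairings of operator values with differences of points of $C$. □

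## 4. Conclusion

For Algorithm 3.1 in $L^p$, $p>2$, the estimate underlying [1] gives the correct worst-case order for two Hölder VIPs. For one VIP it loses a power of the tolerance, and the correct exponent is the maximum of the three quantities in (2). Assuming monotonicity instead of pseudomonotonicity improves neither exponent.

The finite-dimensional examples are instances of the algorithm of [1], after the operators are extended off $C$ by the Euclidean projection. They therefore limit every complexity bound that covers all admissible choices in that algorithm. We prove no upper bound with nonzero inertia or nontrivial fixed point mappings. The logarithmic gap on the segment $p=2+2\nu$, $\nu\le1/\sqrt2$, remains open.

## REFERENCES

[1] *L. C. Ceng, Z. Yao and T. C. Yin*, Inertial Bregman extragradient-like algorithms for variational inequalities and fixed point problems in Banach spaces.

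[2] *C. D. Dang and G. Lan*, On the convergence properties of non-Euclidean extragradient methods for variational inequalities with generalized monotone operators, Comput. Optim. Appl., **60**(2015), 277-310.

[3] *G. Z. Eskandani, R. Lotfikar and M. Raeisi*, Hybrid projection methods for solving pseudo-monotone variational inequalities in Banach spaces, Fixed Point Theory, as cited in [1].

[4] *M. Fukushima*, Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems, Math. Program., **53**(1992), 99-110.

[5] *P. Hartman and G. Stampacchia*, On some non-linear elliptic differential-functional equations, Acta Math., **115**(1966), 271-310.

[6] *Y. R. He*, A new double projection algorithm for variational inequalities, J. Comput. Appl. Math., **185**(2006), 166-173.

[7] *A. N. Iusem, A. Jofré, R. I. Oliveira and P. Thompson*, Variance-based extragradient methods with line search for stochastic variational inequalities, SIAM J. Optim., **29**(2019), 175-206; arXiv:1703.00262.

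[8] *A. N. Iusem and B. F. Svaiter*, A variant of Korpelevich's method for variational inequalities with a new search strategy, Optimization, **42**(1997), 309-321.

[9] *S. Reich, D. V. Thong, Q. L. Dong, X. H. Li and V. T. Dung*, New algorithms and convergence theorems for solving variational inequalities with non-Lipschitz mappings, Numer. Algorithms, **87**(2021), 527-549.

[10] *F. Schöpfer, T. Schuster and A. K. Louis*, An iterative regularization method for the solution of the split feasibility problem in Banach spaces, Inverse Probl., **24**(2008), 055008.

[11] *M. V. Solodov*, Convergence rate analysis of iterative algorithms for solving variational inequality problems, Math. Program., **96**(2003), 513-528.

[12] *M. V. Solodov and B. F. Svaiter*, A new projection method for variational inequality problems, SIAM J. Control Optim., **37**(1999), 765-776.

[13] *T. Yoon, S. Choudhury, E. Greenberg and N. Loizou*, Polyak-type extragradient methods for monotone root-finding problems, arXiv:2609.26581, 2026.

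[14] *L. C. Young*, An inequality of the Hölder type, connected with Stieltjes integration, Acta Math., **67**(1936), 251-282.
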